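# On the Tractability of Stochastic Optimal Nonlinear Control with a Smooth Cost-to-Go

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the complexity of finite horizon nonlinear stochastic optimal control in continuous time. We assume that the data, and the spatial derivatives of the optimal cost-to-go up to some order $k\ge5$, are bounded independently of the dimension. We also assume that the Hamiltonian is strongly convex in the control, with an interior minimizer. The noise may be degenerate. It consists of an arbitrary additive part and a part of bounded total power that may depend on the state and the control, so the Hamilton-Jacobi-Bellman equation may be fully nonlinear. Under these assumptions there is no curse of dimensionality. A randomized algorithm computes the optimal cost at a given state to accuracy $\delta$, and implements a $\delta$-optimal feedback, with work $CN^{\kappa}\delta^{-2k/(k-4)}$. Here $N$ is the total dimension plus the additive noise power, and $\kappa$ depends only on $k$. As $k$ grows, the exponent of $1/\delta$ tends to $2$, which cannot be improved for computing the cost. The constant $C$ depends on the horizon and on the assumed bounds, and it is necessarily superpolynomial in those bounds.

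## I. INTRODUCTION

This paper studies the cost of computing the optimal feedback for the stochastic system

$$dx=b(t,x,u)\,dt+\sum_{j=1}^d\sigma_j(t,x,u)\,dw^j+S\,dw^0. \tag{1}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $S$ is a constant $n\times n$ matrix. The $w^j$ are independent standard Wiener processes, scalar for $j\ge1$ and $n$-dimensional for $j=0$. The cost to be minimized is $\mathbb E[\int_t^Tc(s,x_s,u_s)ds+c_T(x_T)]$.

The optimal cost-to-go $J$ solves the Hamilton-Jacobi-Bellman (HJB) equation. The worst-case complexity of Dynamic Programming (DP) is exponential in the dimension [2]. Smoothness does not rescue methods that store $J$, since a general $\mathcal C^k$ function on a cube needs on the order of $\delta^{-n/k}$ parameters for accuracy $\delta$.

Planning from the current state avoids this storage. Sparse sampling [3] has a cost independent of the state space, but exponential in the number of time steps, which in continuous time grows like a power of $1/\delta$. Polynomial rates are known for certain discounted discrete-time problems with smooth Bellman operators or smoothing noise [4]–[6].

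In continuous time, multilevel Picard methods have polynomial complexity for semilinear equations [7]. They allow Lipschitz dependence on the gradient when the noise is nondegenerate [8]. These results do not cover control of the noise, which makes the equation fully nonlinear, nor control in directions that the noise does not reach. For fully nonlinear equations there are regression schemes [9], branching representations under integrability conditions [10], and neural network methods [11]. We know of no bound for them that is polynomial in both the dimension and $1/\delta$ under finite smoothness on an arbitrary horizon.

Model Predictive Control (MPC) replans a deterministic problem instead. For small noise of amplitude $\epsilon$ and a smooth cost-to-go, it loses only $O(\epsilon^4)$. This was shown in different settings by Fleming [12], by Mohamed, Chakravorty, Goyal and Wang [1], and by Messerer et al. [13]. The authors of [1] also observe that noise couples each Taylor coefficient of $J$ to the next two. They argue from this that the stochastic problem is intractable even when $J$ is smooth. The basic question is whether that is so.

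**Contributions:** We show that, for a fixed horizon, smoothness with dimension-independent bounds makes the stochastic problem solvable in polynomial time (Theorem 1). The hypotheses are bounded smooth data, $k\ge5$ bounded spatial derivatives of $J$, and a strongly convex Hamiltonian with an interior minimizer. The noise need not be small, nondegenerate or uncontrolled. The horizon need not be short, and the problem need not be convex in the state. The degree of the polynomial depends only on $k$, and the dependence on the accuracy approaches the Monte Carlo rate as $k$ grows.

We also verify the hypotheses from conditions on the data alone, on a short horizon that does not shrink with the dimension (Proposition 4). Standard lower bound constructions then show what cannot be improved (Proposition 5).

Several ingredients are borrowed.

- The loss of a policy is quadratic in its error. This underlies [1], [12] and the view of policy iteration as Newton's method [14].
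- Fast convergence can absorb a loss of derivatives, as in Nash–Moser iteration [15].
- A planner that linearizes using a less accurate copy of itself appears in [4].
- The local quadratic model is that of differential dynamic programming [16].
- The last stage uses multilevel sampling [17] at a random time, as in [7].

What is new is an improvement step that converges superlinearly for controlled diffusions with constants independent of the dimension, together with a way of starting it.

Section II states the assumptions and gives an overview. Section III develops the perturbation analysis, and Section IV gives the main theorem. Section V treats its scope and sharpness. The proofs of the lemmas and propositions are in the Appendix.

## II. PRELIMINARIES

### A. Problem Formulation

Fix an integer $k\ge5$, a number $L\ge1$ and a horizon $T$. Controls are progressively measurable and take values in a given closed ball $\mathbb B\subset\mathbb R^m$ of radius at most $L$.

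We write $z=(x,u)$. The symbol $\nabla$ denotes differentiation in $x$, and subscripts $x,u,z$ denote partial derivatives. The norm $|\cdot|$ is the Euclidean norm for vectors and the induced operator norm for matrices and multilinear maps. For a random quantity, $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$.

**Assumption 1 (A1).** *Data.* The functions $b,c,\sigma_j$ have continuous $z$-derivatives up to order three. On $[0,T]\times\mathbb R^n\times\mathbb B$, those of orders $0,\dots,3$ are bounded by $L$ for $b$ and $c$, and by $s_j>0$ for $\sigma_j$, where $\sum_js_j^2\le L^2$. Those of orders $0$ and $1$ are Lipschitz in $t$ with the same constants.

Nothing is assumed about $S$. Define

$$H(t,x,u)=c+b\cdot\nabla J+\tfrac12\sum_j\sigma_j^{\mathsf T}\nabla^2J\,\sigma_j,\qquad h(t,x)=\min_{u\in\mathbb B}H(t,x,u).$$

With $\mathcal A=\frac12\operatorname{tr}(SS^{\mathsf T}\nabla^2)$, the HJB equation is

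$$\partial_tJ+\mathcal AJ+h=0,\qquad J(T,\cdot)=c_T. \tag{2}$$

**Assumption 2 (A2).** *Smooth cost-to-go.* Equation (2) has a classical solution $J$ whose spatial derivatives of orders $1,\dots,k$ are continuous and bounded by $L$.

**Assumption 3 (A3).** *Regular Hamiltonian.* For every $(t,x)$ we have $H_{uu}\succeq I/L$ on $\mathbb B$, and the minimizer $u^*(t,x)$ lies in the interior of $\mathbb B$.

A2 is stronger than the qualitative smoothness assumed in [1]. It is only a promise about $J$: the algorithm has no access to $J$ before time $T$.

An algorithm is given $k,L,T,\mathbb B,S$ and the $s_j$. One unit of *work* is one of the following:

- an arithmetic operation, square root or comparison of real numbers;
- a draw of a uniform or Gaussian variable;
- an evaluation at one point of $b$, $c$, $\sigma_j$ or $c_T$, together with its first two derivatives.

All upper bounds on work hold surely. The size of the problem is

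$$N=n+m+d+\operatorname{tr}(SS^{\mathsf T}).$$

The symbol $C$ denotes constants depending only on $k,L,T$. We write $\Gamma$ for quantities of the form $\exp(C\sqrt{\log N})$. We write $\Lambda$ for quantities $CN^{\kappa}$ with $\kappa$ depending only on $k$. All three may change from line to line. Every call of a randomized routine uses fresh randomness.

### B. Heuristic Overview

Suppose that we can estimate $\nabla J$ and $\nabla^2J$ at any point. We can then estimate the optimal control and its linear gain $K^*=\nabla u^*$. This loses accuracy, because the gain involves a third derivative of $J$.

Next we simulate the system under the estimated control, and its linearization under the estimated gain. Averaging over such rollouts gives new estimates of $\nabla J$ and $\nabla^2J$. The bias of the new gradient is essentially the *product* of the control error and the gain error. This more than repays the loss, and an error level $\rho$ improves to $\rho^{21/20}$.

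Each round calls the previous one many times, so the numbers of calls multiply. Since the convergence is superlinear, their product is still a fixed power of the final accuracy. The dimension needs more care, as a factor $N$ per round would be too much. We average only vectors and matrices, for which a factor $\Gamma=N^{o(1)}$ suffices.

The iteration is started at the terminal time, where $J$ is known, and is extended backward in steps of constant length. Once the error is below a negative power of $N$, dimension factors become harmless. A multilevel correction then gives the final rate.

## III. A PERTURBATION ANALYSIS ALONG SAMPLED TRAJECTORIES

Throughout this section A1–A3 hold.

### A. Characterizing the Loss of a Feedback Policy

Let $G=H-h\ge0$. By Itô's formula, the cost of any control started at $(t,x)$ is

$$J(t,x)+\mathbb E\int_t^TG(s,x_s,u_s)\,ds. \tag{3}$$

Thus $J$ is the optimal cost and $u^*$ is the optimal feedback.

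**Lemma 1.** *The $z$-derivatives of $H$, $h$ and $G$ up to order three are bounded by $C$. The feedback $u^*$ is $C$-Lipschitz in $x$ and $CN$-Lipschitz in $t$. If $u\in\mathbb B$, $|K|\le C$ and $\zeta=(v,Kv)$, then at $(t,x,u)$,*

$$
\begin{aligned}
G&\le C|u-u^*|^2,\\
|G_z\zeta|&\le C\big(|u-u^*|\,|K-K^*|+|u-u^*|^2\big)|v|,\\
|G_{zz}[\zeta,\zeta]|&\le C\big(|K-K^*|^2+|u-u^*|\big)|v|^2.
\end{aligned}\tag{4}
$$

### B. From the Cost-to-Go to a Local Linear Feedback

**Definition 1.** For $0<\rho<1$, a *$\rho$-estimator on $[t_0,T]$* is a randomized routine with the following property. For every input $(t,x)$ with $t\ge t_0$, it returns a vector $\hat p$ and a symmetric matrix $\hat P$ such that

$$\|\hat p-\nabla J(t,x)\|_2\le\rho^2,\qquad\|\hat P-\nabla^2J(t,x)\|_2\le\rho.$$

**Lemma 2.** *Let $\bar Y$ be the average of $R$ independent copies of a random matrix $Y$ with at most $N$ rows and columns. Then $\|\bar Y-\mathbb EY\|_2\le\Gamma R^{-1/2}\|Y\|_2$.*

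The weight matrix of the local quadratic model is

$$W(t,z)=c_{zz}+\nabla J\cdot b_{zz}+\sum_j(\nabla^2J\,\sigma_j)\cdot\sigma_{j,zz}.$$

**Lemma 3.** *Given $(t,x)$, at most $\Gamma\rho^{-4}$ calls of a $\rho$-estimator at time $t$ produce $\hat u\in\mathbb B$, a gain $\hat K$ with $|\hat K|\le C$, and a symmetric matrix $\hat W$, such that*

$$\|\hat u-u^*\|_2+\|\hat W-W(t,x,\hat u)\|_2\le C\rho^{3/2},\qquad\|\hat K-K^*\|_2\le C\rho^{2/3}.$$

### C. From the Local Feedback to a Better Cost-to-Go

A *rollout* from $(t,x)$ evolves a state $X$ and a sensitivity matrix $M$, starting from $X=x$ and $M=I$. Divide $[t,T]$ into as few equal intervals of length $\Delta\le\rho^5$ as possible. Draw a time $\tau_i$ uniformly in the $i$th interval.

Between these times, $dX=S\,dw^0$ and $M$ is constant. At $\tau_i$, apply Lemma 3 at the current state to obtain $\hat u_i,\hat K_i,\hat W_i$. Let $\Pi_i$ be the map $v\mapsto(v,\hat K_iv)$. Draw independent uniform signs $\xi_j$ and make the jump

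$$
\begin{aligned}
X&\leftarrow X+\Delta b+\sqrt\Delta\sum_j\xi_j\sigma_j,\\
M&\leftarrow M+\Big(\Delta b_z+\sqrt\Delta\sum_j\xi_j\sigma_{j,z}\Big)\Pi_iM.
\end{aligned}\tag{5}
$$

The coefficients here, and $c,c_z$ below, are evaluated at $(\tau_i,X_{\tau_i-},\hat u_i)$. With $M_i=M_{\tau_i-}$, the rollout returns

$$
\begin{aligned}
Y_0&=c_T(X_T)+\Delta\sum_ic,\\
Y_1&=M_T^{\mathsf T}\nabla c_T(X_T)+\Delta\sum_i(\Pi_iM_i)^{\mathsf T}c_z,\\
Y_2&=M_T^{\mathsf T}\nabla^2c_T(X_T)M_T+\Delta\sum_i(\Pi_iM_i)^{\mathsf T}\hat W_i\,\Pi_iM_i.
\end{aligned}
$$

**Proposition 1.** *Superlinear improvement. The outputs satisfy*

$$|\mathbb EY_0-J|\le C\rho^{5/2},\quad|\mathbb EY_1-\nabla J|\le C\rho^{13/6},\quad|\mathbb EY_2-\nabla^2J|\le C\rho^{4/3}.$$

*Also $\operatorname{Var}Y_0\le CN$ and $\|Y_1\|_2+\|Y_2\|_2\le\Gamma$.*

*Consequently, there is $\rho_0>0$, depending only on $k,L,T$, with the following property. For $\rho\le\rho_0$, a $\rho$-estimator on $[t_0,T]$ yields a $\rho^{21/20}$-estimator on $[t_0,T]$ that calls it at most $\Gamma\rho^{-14}$ times.*

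**Remark 1.** The coupling of Taylor coefficients found in [1] is still present: the equation for $\nabla^2J$ contains third and fourth derivatives. The simulation accounts for those terms without computing them. The only third derivatives that are estimated enter through the gain, where (4) shows that low accuracy is enough.

**Remark 2.** The random times make the step $\Delta$ independent of $S$. With a fixed grid, the number of steps in every round would grow with the noise power.

### D. Continuation from the Terminal Time

**Proposition 2.** *There is an absolute constant $\kappa_0$ such that, for all $(t,x)$ and $\delta\in(0,1)$, the value $J(t,x)$ can be estimated with root mean square error at most $\delta$ and work at most $C(N/\delta)^{\kappa_0}$.*

### E. Approaching the Monte Carlo Rate

Put

$$a=\frac{2k}{k-4},\qquad q=\frac{k}{k-2}.$$

**Lemma 4.** *Let $0<e<1$, and suppose a routine estimates $J(t,\cdot)$ at any point with root mean square error $(e/\Lambda)^q$, for a suitable $\Lambda$. Then $\Lambda$ calls of it, and further work $\Lambda\log(2/e)$, produce $\hat p$, $\hat P$ and $\tilde u\in\mathbb B$ such that*

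$$\mathcal E:=|\hat p-\nabla J|+|\hat P-\nabla^2J|\quad\text{satisfies}\quad\|\mathcal E\|_4\le e,\qquad|\tilde u-u^*|\le C(\mathcal E+e).$$

**Proposition 3.** *For all $(t,x)$ and $\delta\in(0,1)$, the value $J(t,x)$ can be estimated with root mean square error at most $\delta$ and work at most $\Lambda\delta^{-a}$.*

## IV. NEAR OPTIMAL FEEDBACK IN POLYNOMIAL TIME

As in shrinking horizon MPC, the controller computes only at the states that it visits.

**Algorithm 1: Shrinking Horizon Stochastic Replanning**

*Given:* an initial state $x_0$ and a tolerance $\eta\in(0,1)$.

1. Set $t=0$.
2. Observe $x_t$. Compute $\tilde u$ at $(t,x_t)$ by Lemma 4 with $e=\eta$, using Proposition 3 for the values of $J$.
3. Apply $\tilde u$ until time $t'=\min(t+\eta^2/N,\,T)$.
4. Set $t=t'$. If $t<T$, return to step 2.

**Theorem 1.** *Tractability. Fix $k\ge5$, $L$ and $T$. There are constants $C=C(k,L,T)$ and $\kappa=\kappa(k)$ such that, for every problem satisfying A1–A3 and every $\delta\in(0,1)$, each of the following can be done by a randomized algorithm with work at most*

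$$C\,N^{\kappa}\,\delta^{-2k/(k-4)}.$$

*(i) Given $(t,x)$, compute $\hat J$ with $\mathbb E|\hat J-J(t,x)|^2\le\delta^2$.*

*(ii) Given $x_0$, control the system (1) over all of $[0,T]$ with expected cost at most $J(0,x_0)+\delta$.*

*Proof:* Part (i) is Proposition 3. For (ii), use Algorithm 1.

Within one sampling period the state moves by at most $C\eta$ in $L^2$. By Lemmas 1 and 4, the applied control satisfies $\|u_s-u^*(s,x_s)\|_2\le C\eta$ at all times. By (3) and (4), the loss is at most $C\eta^2$. Take $\eta^2=\delta/C$.

There are at most $CN/\delta$ updates, each of work $\Lambda\eta^{-aq}$. The total is $\Lambda\delta^{-1-aq/2}$, and

$$1+\frac{aq}2=\frac{2k^2-6k+8}{(k-2)(k-4)}<\frac{2k^2-4k}{(k-2)(k-4)}=a.\qquad\blacksquare$$

**Corollary 1.** *Consider the model of [1], namely $dx=(f(x)+g(x)u)dt+\epsilon\,dw$, with noise covariance $Q$, unconstrained controls and running cost $l(x)+\frac12u^{\mathsf T}Ru$. Suppose that:*

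- *$f,g,l$ and their first three derivatives are bounded by $L$;*
- *$I/L\preceq R\preceq LI$;*
- *the HJB equation at the given noise level $\epsilon\ge0$ has a solution as in A2.*

*Then the conclusions of Theorem 1 hold with $N=n+m+\epsilon^2\operatorname{tr}Q$.*

Indeed, $u^*=-R^{-1}g^{\mathsf T}\nabla J$ is bounded by $L^3$. So A1–A3 hold on the ball of radius $L^3+1$, with a larger constant and $d=0$.

**Stochastic MPC.** The difficulty stressed in [1] is that stochastic replanning must optimize over feedback policies. Under A1–A3, no parametrization of a policy is needed. A control and a linear gain at each sampled state suffice to make the loss arbitrarily small at a fixed noise level.

**Reinforcement Learning.** The theorem does not learn $J$ as a function. It shows that evaluating $J$ where it is needed can be far cheaper than representing it. The method does require a differentiable model that can be queried at arbitrary states.

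## V. SCOPE AND SHARPNESS

### A. Problems Satisfying the Assumptions

Take $dx=u\,dt+dw^0$ and $c=\frac12|u|^2$. Then

$$J(t,x)=-\log\mathbb E\exp\big(-c_T(x+w^0_{T-t})\big). \tag{6}$$

Suppose the derivatives of $c_T$ of orders $1,\dots,k$ are bounded by $L_0\ge1$. Differentiating (6) bounds those of $J$ by $C_kL_0^k$, for every horizon and dimension.

The next result covers controlled and degenerate noise, with conditions on the data only.

**Proposition 4.** *Let $b,c,\sigma_j,c_T$ be smooth, bounded, and have bounded derivatives of all orders. Suppose that:*

- *A1 holds, with its bounds extended to $z$-derivatives up to order $k+1$;*
- *the derivatives of $c_T$ of orders $1,\dots,k+1$ are bounded by $L/3$;*
- *A3 holds whenever $(\nabla J,\nabla^2J)$ is replaced by any $(p,P)$ with $P$ symmetric and $|p|,|P|\le L$.*

*Then A2 and A3 hold for $T\le T_0(k,L)$, where $T_0>0$ is independent of $n,m,d$ and $S$.*

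### B. Lower Bounds

The following are adaptations of classical arguments for integration [19] and global optimization [20].

**Proposition 5.** *Fix $k\ge5$ and $T=1$, and consider estimating $J(0,0)$.*

*(a) Under A1–A3 with $L=1$, no work bound $CN^\kappa\delta^{-a'}$ with $a'<2$ is possible.*

*(b) For large $n$ there are problems satisfying A1–A3, with $N=3n$ and $L=C_kn^{2k}$, on which accuracy $1/10$ requires work at least $2^{n-1}$.*

*(c) If only A1 and dimension-independent bounds on the derivatives of $c_T$ are assumed, accuracy $1/10$ requires work exponential in $n$.*

### C. Discussion

By (a), the exponent in Theorem 1(i) is optimal in the limit of large $k$. By (b), the constant cannot be polynomial in $L$, so the bounds in A1–A3 cannot be allowed to grow like arbitrary powers of the dimension. By (c), smooth data alone are not enough.

Theorem 1 is a complexity result. Its constants are very large, and we make no claim that the algorithm is practical as written.

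## VI. CONCLUSION

We have shown that stochastic nonlinear control on a fixed horizon is solvable in polynomial time when the data and the cost-to-go have dimension-independent smoothness bounds and the Hamiltonian is regular. This holds for degenerate and controlled noise. The coupling of Taylor coefficients caused by noise is therefore not in itself a curse of dimensionality. Active constraints, unbounded coefficients, and the optimal exponent for finite $k$ are not treated here.

## APPENDIX: DETAILED PROOFS OF RESULTS

We use the following inequality [18, Prop. 4.3]. Write $\|Y\|_{p,r}=(\mathbb E|Y|_{S_p}^r)^{1/r}$, where $|\cdot|_{S_p}$ is the Schatten $p$-norm. If $2\le r\le p$ and the random matrices $X,Y$ satisfy $\mathbb E[Y\mid X]=0$, then

$$\|X+Y\|_{p,r}^2\le\|X\|_{p,r}^2+(p-1)\|Y\|_{p,r}^2. \tag{7}$$

We always apply it with $p=4+\sqrt{\log N}$. Then $e^{Cp}N^{1/p}\le\Gamma$, and $|Y|\le|Y|_{S_p}\le N^{1/p}|Y|$.

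We also use the mild form of (2). For $t\le t'$ and $r=0,1,2$,

$$\nabla^rJ(t,x)=\mathbb E\nabla^rJ(t',x+Sw^0_{t'-t})+\int_t^{t'}\mathbb E\nabla^rh(s,x+Sw^0_{s-t})\,ds. \tag{8}$$

For $r=0$ this is Itô's formula. The other cases follow by differentiation, using A2 and Lemma 1.

**Proof of Lemma 1.**

The derivatives of $H$ up to order three involve at most five derivatives of $J$. The $j$th noise term contributes at most $Cs_j^2$, so they are bounded by $C$.

Apply the implicit function theorem to $H_u(t,x,u^*)=0$. It gives $K^*=-H_{uu}^{-1}H_{ux}$ and bounds the first two $x$-derivatives of $u^*$. Since $\nabla h=H_x(t,x,u^*)$, the first three derivatives of $h$, and hence of $G$, are bounded.

For $r\le2$ we have $|\nabla^r(\mathcal AJ+h)|\le CN$. By (2), $\nabla J$ and $\nabla^2J$ are therefore $CN$-Lipschitz in $t$. So is $H_u$, and by strong convexity so is $u^*$.

Both $G$ and $G_z$ vanish on the graph of $u^*$. Differentiating $G_z=0$ along the graph gives $G_{zz}[(v,K^*v),\cdot]=0$ there. Thus, on the graph,

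$$G_{zz}[(v,y),(v',y')]=H_{uu}[y-K^*v,\;y'-K^*v'].$$

Taylor expansion of $G$, $G_z\zeta$ and $G_{zz}[\zeta,\zeta]$ in $u$ about $u^*$ now gives (4). $\blacksquare$

**Proof of Lemma 2.**

Apply (7) with $r=2$ successively to the centered summands. This gives

$$\|\bar Y-\mathbb EY\|_{p,2}\le2\sqrt{p/R}\;N^{1/p}\|Y\|_2.\qquad\blacksquare$$

**Proof of Lemma 3.**

Fix $u\in\mathbb B$. We first estimate $H_u$, $W$, $H_{uu}$ and $H_{ux}$ at $(t,x,u)$. Three sums need separate treatment:

$$\sum_j\sigma_{j,u}^{\mathsf T}\nabla^2J\sigma_j,\qquad\sum_j(\nabla^2J\sigma_j)\cdot\sigma_{j,zz},\qquad\sum_j\sigma_{j,u}^{\mathsf T}\nabla^3J[\sigma_j,\cdot,\cdot]. \tag{9}$$

They occur in $H_u$, $W$ and $H_{ux}$ respectively.

The remaining terms of $H_u$ and $W$ are affine in $\nabla J(t,x)$, so one call estimates them within $C\rho^2$. The remaining terms of $H_{ux}$, and all of $H_{uu}$, are affine in $(\nabla J,\nabla^2J)(t,x)$. One call estimates them within $C\rho$.

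*The sums.* Let $y_j=\sigma_j/s_j$, so that $|y_j|\le1$. The function $s\mapsto\nabla J(t,x+sy_j)$ has a bounded fourth derivative. Differentiate its cubic interpolant through four estimated values at spacing $\lambda=\rho^{1/2}$. This estimates $\nabla^2Jy_j$ with $L^2$ error

$$C(\rho^2/\lambda+\lambda^3)\le C\rho^{3/2}.$$

A central difference of $\nabla^2J$ at spacing $\lambda=\rho^{1/3}$ estimates $\nabla^3J[y_j,\cdot,\cdot]$ with error $C(\rho/\lambda+\lambda^2)\le C\rho^{2/3}$.

Hence the $j$th terms in (9), each of size at most $Cs_j^2$, can be estimated within $Cs_j^2\rho^{3/2}$, $Cs_j^2\rho^{3/2}$ and $Cs_j^2\rho^{2/3}$. Draw $j$ with probability proportional to $s_j^2$, and divide the estimated term by that probability. The result has $L^2$ norm at most $C$. Its bias is at most $C\rho^{3/2}$ for the first two sums and $C\rho^{2/3}$ for the third. By Lemma 2, averaging $\Gamma\rho^{-3}$ copies gives $L^2$ errors of these same orders.

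*The control.* We have $I/L\preceq H_{uu}\preceq CI$. For a suitable constant step $\alpha$, the map

$$u\mapsto\operatorname{Proj}_{\mathbb B}\big(u-\alpha H_u(t,x,u)\big) \tag{10}$$

is therefore a contraction with factor $1-1/C$ and fixed point $u^*$. Iterate it $C\log(2/\rho)$ times with fresh estimates of $H_u$. The errors add geometrically, so the result satisfies $\|\hat u-u^*\|_2\le C\rho^{3/2}$.

*The gain.* Compute $\hat W,\hat H_{uu},\hat H_{ux}$ at $\hat u$. By Lemma 1, the last two are within $C\rho^{2/3}$ in $L^2$ of the exact values at $u^*$. If $\hat H_{uu}\succeq I/(2L)$, put $\hat K=-\hat H_{uu}^{-1}\hat H_{ux}$. Then

$$|\hat K-K^*|\le C\big(|\hat H_{uu}-H_{uu}|+|\hat H_{ux}-H_{ux}|\big).$$

Otherwise put $\hat K=0$. The same inequality holds, since then $|\hat H_{uu}-H_{uu}|\ge1/(2L)$.

Finally, let $C_K$ be the bound on $|K^*|$, and reset $\hat K$ to zero if $|\hat K|>2C_K$. This does not increase the error. Both tests can be done by Gaussian elimination. $\blacksquare$

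**Proof of Proposition 1.**

*Bias.* For $r=0,1,2$, define $\varphi_r(t,x,v)=\nabla^rJ(t,x)[v^r]$, where $[v^r]$ means $r$ arguments equal to $v$. Given $u$, $K$ and $\zeta=(v,Kv)$, put

$$\mathcal M\varphi=\varphi'\big[(b,b_z\zeta)\big]+\tfrac12\sum_j\varphi''\big[(\sigma_j,\sigma_{j,z}\zeta)^2\big].$$

Primes denote derivatives in $(x,v)$. Let $\gamma_0=c$, $\gamma_1=c_z\cdot\zeta$ and $\gamma_2=W[\zeta,\zeta]$. The product rule gives

$$\gamma_r+\mathcal M\varphi_r=\partial_z^rH[\zeta^r]. \tag{11}$$

For example, write $\dot b=b_z\zeta$ and $\dot\sigma_j=\sigma_{j,z}\zeta$. Then $\mathcal M\varphi_2$ and $H_{zz}[\zeta,\zeta]-W[\zeta,\zeta]$ both equal

$$\nabla^3J[v,v,b]+2\nabla^2J[v,\dot b]+\sum_j\Big(\tfrac12\nabla^4J[v,v,\sigma_j,\sigma_j]+2\nabla^3J[v,\sigma_j,\dot\sigma_j]+\nabla^2J[\dot\sigma_j,\dot\sigma_j]\Big).$$

Fix a unit vector $v_0$ and let $V=Mv_0$. Condition on the past at the start of an interval $[t_i,t_{i+1}]$, and let $v$ be the value of $V$ there.

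By Khintchine's inequality in Euclidean space and $\sum s_j^2\le L^2$, the jumps of $X$ and $V$ are $O(\sqrt\Delta)$ and $O(\sqrt\Delta|v|)$ in every fixed $L^r$. Their means are $O(\Delta)$ and $O(\Delta|v|)$. In particular $\mathbb E|V|^2\le C$ throughout the rollout.

Expand $\varphi_r$ to second order across the jump. The remainder uses at most five derivatives of $J$. Averaged over the signs, the jump of $\varphi_r$ is

$$\Delta\,\mathcal M\varphi_r+O(\Delta^{3/2}|v|^r).$$

By (8), the motion before and after the jump contributes

$$-\mathbb E\int_{t_i}^{t_{i+1}}\nabla^rh(s,X_s)[V_s^r]\,ds.$$

Replace $(X_s,V_s)$ here by the path with this jump omitted. Since $h$ has three bounded derivatives, the error is $O(\Delta^{3/2}|v|^r)$. The path without the jump is independent of the uniform time $\tau_i$. The contribution thus becomes $-\Delta\,\mathbb E\nabla^rh(\tau_i,X_{\tau_i-})[v^r]$.

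Combining these two contributions with (11), we obtain

$$\mathbb E\Big[\Delta\gamma_r+\varphi_r\big|_{t_i}^{t_{i+1}}\Big]=\Delta\,\mathbb E\,\partial_z^rG(\tau_i,X_{\tau_i-},\hat u_i)[\zeta^r]+O(\Delta^{3/2}|v|^r),$$

where $\zeta=\Pi_iv$. Now use (4), Lemma 3 and the Cauchy–Schwarz inequality. The first term on the right is at most $C\Delta|v|^r$ times

$$\rho^3\ \ (r=0),\qquad\rho^{3/2+2/3}\ \ (r=1),\qquad\rho^{4/3}\ \ (r=2).$$

Using $\hat W_i$ in place of $W$ adds at most $C\Delta\rho^{3/2}|v|^2$ when $r=2$.

Sum over the intervals and use $\sqrt\Delta\le\rho^{5/2}$. Taking the supremum over $v_0$ proves the three bias bounds, since $\mathbb EY_2-\nabla^2J$ is symmetric.

*Moments.* The bound on $\operatorname{Var}Y_0$ follows from $\|X_T-x\|_2\le C\sqrt N$.

By (5), a jump replaces $M$ by $(I+\Delta B)M+\sqrt\Delta\sum_j\xi_jB_jM$. Here $|B|\le C$ and $|B_j|\le Cs_j$, and these matrices are determined before the signs are drawn. Apply (7) with $r=4$, once for each $j$. A jump multiplies $\|M\|_{p,4}^2$ by at most $1+Cp\Delta$. Hence

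$$\|M_i\|_4,\ \|M_T\|_4\le e^{Cp}N^{1/p}\le\Gamma.$$

Given the past, $\hat W_i$ has $L^2$ norm at most $C$. Therefore $\|Y_1\|_2+\|Y_2\|_2\le\Gamma$.

*Improvement.* Average $\Gamma\rho^{-5}$ rollouts. By Lemma 2, the errors in the gradient and Hessian are at most $C\rho^{13/6}$ and $C\rho^{4/3}$. For $\rho\le\rho_0$ these are at most $\rho^{21/10}$ and $\rho^{21/20}$. The number of calls is at most

$$\Gamma\rho^{-5}\cdot C\rho^{-5}\cdot\Gamma\rho^{-4}\le\Gamma\rho^{-14}.\qquad\blacksquare$$

**Proof of Proposition 2.**

Apart from the recursive calls, the routines above spend work at most $CN^{\kappa_1}$ per call made, where $\kappa_1$ is absolute. It therefore suffices to multiply the numbers of calls, and to include this factor once.

*Starting the iteration.* Decrease $\rho_0$ so that $\rho_0^{21/20}\le\rho_0/2$. Suppose we have a $(\rho_0/2)$-estimator on $[t_0,T]$. This is true for $t_0=T$, where we evaluate $c_T$.

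For $t\in[t_0-\vartheta,t_0)$, average the outputs of this estimator at $\Gamma\rho_0^{-4}$ independent points $(t_0,x+Sw^0_{t_0-t})$. By (8) and Lemma 2, each of the two errors grows by at most $C\vartheta+\rho_0^2/4$. Choose the constant $\vartheta$ so that $C\vartheta\le\rho_0^2/4$. We obtain a $\rho_0$-estimator on $[t_0-\vartheta,T]$. Proposition 1 turns it into a $(\rho_0/2)$-estimator on that interval.

After $\lceil T/\vartheta\rceil\le C$ such rounds we have a $\rho_0$-estimator on $[0,T]$. The total number of calls is $\Gamma^C$, which is again of the form $\Gamma$.

*Refining it.* Apply Proposition 1 with $\rho_i=\rho_0^{(21/20)^i}$, stopping at the first index $I$ with $\rho_I\le\rho$. Then $I\le C(1+\log\log(3/\rho))$. Since $\sum_{i\ge0}(20/21)^i=21$,

$$\prod_{i<I}\Gamma\rho_i^{-14}\le\Gamma^I\rho^{-294},\qquad\Gamma^I=e^{CI\sqrt{\log N}}\le Ne^{C^2I^2}\le CN/\rho.$$

Thus a $\rho$-estimator on $[0,T]$ costs at most $CN^{\kappa_1+2}\rho^{-295}$.

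Finally take $\rho=\delta/C$ and average $CN\delta^{-2}$ copies of $Y_0$. By Proposition 1, the error is at most $\delta$. $\blacksquare$

**Proof of Lemma 4.**

Let $\delta'$ be the error of the given routine. The median of five calls has error exceeding $s$ with probability at most $10(\delta'/s)^6$. Its $L^4$ error is therefore at most $C\delta'$.

Interpolate such medians at $k$ nodes of spacing $\lambda=(\delta')^{1/k}$, along each coordinate direction and each sum of two coordinate directions. The first and second derivatives of the interpolants have $L^4$ error at most

$$C(\delta'/\lambda^2+\lambda^{k-2})\le C(\delta')^{1/q}.$$

Polarization gives $\hat p,\hat P$ with $\|\mathcal E\|_4\le CN^2(\delta')^{1/q}\le e$.

Now iterate (10) $C\log(2/e)$ times, with $(\hat p,\hat P)$ in place of $(\nabla J,\nabla^2J)$. Each step has error at most $C\mathcal E$, so $|\tilde u-u^*|\le C(\mathcal E+e)$. $\blacksquare$

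**Proof of Proposition 3.**

Choose $\theta\in(2/k,1/2)$, depending only on $k$, such that

$$2+\theta(2+aq)<a,\qquad(1-\theta)q<1. \tag{12}$$

The second inequality is equivalent to $\theta>2/k$. At $\theta=2/k$, the first reduces to $4/k<4/(k-2)$. So any $\theta$ slightly larger than $2/k$ will do.

We define the routine recursively. For $\delta\ge\delta_0$, with $\delta_0$ chosen below, use Proposition 2. For $\delta<\delta_0$, put $\eta=\delta^\theta$ and proceed as follows.

*An exact representation.* Divide $[t,T]$ into at most $CN\eta^{-2}$ intervals of length $\Delta\le\eta^2/N$. At each grid time $t_i$, compute a control $u_i$ at $(t_i,X_{t_i})$ by Lemma 4 with $e=\eta$. Let $X$ follow (1) with the coefficients frozen at their values $b_i,\sigma_{ij}$ at $(t_i,X_{t_i},u_i)$. This process can be sampled exactly.

Let $\tau$ be uniform on $[t,T]$, and let $i$ index the interval that contains it. By Itô's formula and (2),

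$$J(t,x)=\mathbb E\big[c_T(X_T)+(T-t)\psi\big], \tag{13}$$

where

$$\psi=\Big(h-b_i\cdot\nabla J-\tfrac12\sum_j\sigma_{ij}^{\mathsf T}\nabla^2J\sigma_{ij}\Big)(\tau,X_\tau),\qquad|\psi|\le C.$$

*Estimating $\psi$.* For $e\le\eta$, apply Lemma 4 at $(\tau,X_\tau)$. With $b,c,\sigma_j$ evaluated at $(\tau,X_\tau,\tilde u)$, set

$$\hat\psi_e=c+(b-b_i)\cdot\hat p+\tfrac12\sum_j\big(\sigma_j^{\mathsf T}\hat P\sigma_j-\sigma_{ij}^{\mathsf T}\hat P\sigma_{ij}\big).$$

With the exact derivatives in place of $\hat p,\hat P$, this expression equals $\psi+G(\tau,X_\tau,\tilde u)$. By A1 and (4), it follows that

$$|\hat\psi_e-\psi|\le C(\mathcal E+e)^2+C\mathcal E\big(|u^*(\tau,X_\tau)-u_i|+|X_\tau-X_{t_i}|+\Delta\big).$$

The last bracket has $L^2$ norm at most $C\eta$, by Lemmas 1 and 4. Given the path and $\tau$, the $L^4$ norm of $\mathcal E$ is at most $e$. Hence, for a constant $C_1\ge1$,

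$$T\|\hat\psi_e-\psi\|_2\le C_1\eta e. \tag{14}$$

*Multilevel sampling.* Let $e_l=2^{-l}\eta$, and let $\ell$ be the first index with $C_1\eta e_\ell\le\delta/2$. Since $\eta^2\ge\delta$, we have $1\le\ell\le C\log(2/\delta)$ and $e_\ell\ge\delta/(C\eta)$. Add the following independent averages:

- $CN\delta^{-2}$ copies of $c_T(X_T)+(T-t)\hat\psi_{e_0}$;
- for each $1\le l\le\ell$, a number $C\ell(\eta e_l/\delta)^2$ of copies of $(T-t)(\hat\psi_{e_l}-\hat\psi_{e_{l-1}})$.

The two terms of each difference share the same path and the same $\tau$. By (13) and (14), the bias of the sum is at most $\delta/2$. For large enough $C$, its variance is at most $\delta^2/2$. The root mean square error is thus at most $\delta$.

*Work.* Every recursive call asks for an accuracy no finer than $\delta^{(1-\theta)q}/\Lambda$. By (12), this is at least $2\delta$ when $\delta<\delta_0$, provided $1/\delta_0$ is a sufficiently large quantity of the form $\Lambda$. So the recursion terminates.

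Let $\omega(\delta)$ be the work, and put $A=C(N/\delta_0)^{\kappa_0}$. Then $\omega(\delta)\le A\delta^{-a}$ for $\delta\ge\delta_0$. Assume this bound for all accuracies at least $2\delta$. Counting the paths and the evaluations of $\hat\psi$ separately gives

$$
\begin{aligned}
\omega(\delta)&\le\Lambda A\log^2(2/\delta)\Big[\delta^{-2}\eta^{-2-aq}+\sum_{l=1}^{\ell}(\eta e_l/\delta)^2e_l^{-aq}\Big]\\
&\le\Lambda A\log^2(2/\delta)\Big[\delta^{-2-\theta(2+aq)}+\delta^{-(1-\theta)aq}\Big].
\end{aligned}
$$

The second line uses $aq>2$, so that the last term dominates the sum. The factor $\Lambda$ here does not depend on $A$ or $\delta_0$.

By (12), both exponents are smaller than $a$, by a margin that depends only on $k$. We can therefore choose $1/\delta_0=CN^{\kappa'(k)}$ so large that the right side is at most $A\delta^{-a}$ for all $\delta<\delta_0$. This closes the induction, and $A$ is of the form $\Lambda$. $\blacksquare$

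**Proof of Proposition 4.**

In this proof $C$ depends only on $k$ and $L$. On $|p|,|P|\le L$, the minimized Hamiltonian is smooth with bounded derivatives and is nondecreasing in $P$.

Add $\nu I$ to $SS^{\mathsf T}$, with $\nu>0$. Equation (2) becomes uniformly parabolic. By the classical local theory [21, Ch. 8] and Schauder estimates, it has a solution near $T$ with bounded derivatives of all orders. The solution can be continued backward as long as its spatial derivatives of orders $1,\dots,k+1$ stay below $2L/3$. We show that this bound persists for a time $T_0(k,L)$.

Let $1\le r\le k+1$ and $\varphi_r=\nabla^rJ[v^r]$. The quantity $\nabla^rh[v^r]$ is the $r$th derivative at $s=0$ of

$$H\big(t,\,x+sv,\,u^*(t,x+sv)\big).$$

Since $H_u=0$ at $u^*$, we may replace $u^*(t,x+sv)$ by its Taylor polynomial in $s$ of degree $\lfloor(k+1)/2\rfloor$. The coefficients of this polynomial involve at most $\lfloor(k+1)/2\rfloor+2\le k+1$ derivatives of $J$, so they are bounded by $C$ for unit $v$.

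The only terms left that contain derivatives of $J$ of order above $r$ are

$$\nabla^{r+1}J[v^r,b]+\sum_j\Big(\tfrac12\nabla^{r+2}J[v^r,\sigma_j,\sigma_j]+r\nabla^{r+1}J[v^{r-1},\sigma_j,\dot\sigma_j]\Big).$$

These are exactly the terms of order above $r$ in $\mathcal M\varphi_r$, taken with $u=u^*$ and $K=K^*$. Hence

$$|(\partial_t+\mathcal A+\mathcal M)\varphi_r|\le C|v|^r.$$

The operator $\mathcal A+\mathcal M$ generates the optimal closed loop together with its linearization $V$. That process satisfies $\mathbb E|V_s|^r\le e^{C(s-t)}|V_t|^r$. A symmetric multilinear form on Euclidean space attains its norm on the diagonal, so Itô's formula gives

$$|\nabla^rJ(t,x)|\le e^{C(T-t)}\big(L/3+C(T-t)\big).$$

This is at most $L/2$ when $T\le T_0(k,L)$, so the solution exists on $[0,T]$.

The bounds are uniform in $\nu$. For fixed dimension, the equation also gives equicontinuity in time. By the Arzelà–Ascoli theorem, a subsequence converges as $\nu\to0$ to a solution satisfying A2. Then A3 holds by hypothesis. $\blacksquare$

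**Proof of Proposition 5.**

In all three cases $c=\frac12|u|^2$ and $d=0$, and only $c_T$ varies.

(a) Take $b=0$, $S=I$ and the unit control ball, so that $J(0,0)=\mathbb Ec_T(w^0_1)$. Fix $n$ and divide the unit cube into $R$ equal cubes. Let $c_T$ be a sum of bumps, one in each cube, with independent uniform signs. With heights of order $R^{-k/n}$, the assumptions hold for $L=1$.

An algorithm making at most $R/2$ evaluations leaves half of the signs unseen. Each contributes an amount of order $R^{-1-k/n}$ to $J(0,0)$. The root mean square error is therefore at least $c_{n,k}R^{-1/2-k/n}$ for some choice of signs. Choose $n$ with $a'(1/2+k/n)<1$ and let $R\to\infty$. This contradicts the proposed work bound.

(b) Take $b=u$ and $S=I$. Fix a smooth $\chi$ with $0\le\chi\le1$, equal to one on $[0,1/4]$ and zero on $[1,\infty)$. Let $c_T$ be either zero or $-n^2\chi(|x-y|^2)$, with $y\in\{-2,2\}^n$. By (6), A1–A3 hold with $L=C_kn^{2k}$ and a control ball of radius $Cn^2$.

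We have $\mathbb P(|w^0_1-y|\le1/2)\ge e^{-Cn\log n}$. So, for large $n$, the value $J(0,0)$ is zero in the first case and at most $-1$ in the second.

By Chebyshev's inequality, an estimate with error $1/10$ identifies the case with probability at least $24/25$. When run on $c_T=0$, the algorithm must therefore query the support of each bump with probability at least $23/25$. The $2^n$ supports are disjoint, which gives the claim.

(c) Take $b=u$, $S=0$ and the unit control ball. Choose exponentially many unit vectors $y$ at mutual distance at least one. Let $c_T$ be zero or $-2\chi(16|x-y|^2)$. The derivative bounds on the data do not depend on $n$.

The optimal cost is zero in the first case. In the second, the control $u=y$ shows that it is at most $-3/2$. The argument in (b) now applies. $\blacksquare$
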